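\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem*{theoremB}{Theorem B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cube}{\mathrm{Cube}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title[Non-redundant moments of tensor models]{Non-redundant moments of random tensors with real action: perturbative and convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}

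\begin{document}

\begin{abstract}
P\'erez S\'anchez showed that the large-$N$ moment of a melonic observable depends only on its number of vertices, even in non-melonic tensor models. We determine all polynomial relations among large-$N$ moments that hold in every perturbative $\mathrm U(N)^D$ model, $D\ge3$, with real action and coefficientwise bounded two-point function. After an explicit model-independent scaling, each moment is a universal integer polynomial in the moments of a family of graphs that we call rigid. These satisfy no universal relation. The Schwinger--Dyson equations reduce term by term to those of rigid graphs. To any fixed order in $1/N$, finitely many moments determine all those of bounded Gur\u au degree. The reduction of the moments also holds for the actual integrals when the interaction is convex. A nonnegative melonic interaction shows that stability alone is not enough.
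\end{abstract}

\maketitle

\section{Introduction}

Random tensor models were proposed in \cite{ADJ,Sas} as sums over triangulations of dimension three and higher, and became tractable through the $1/N$ expansion \cite{Gur12,BGR}. They are now also studied by positivity \cite{PPS,LT}, following the matrix bootstrap \cite{Lin}: moments are arranged in positive semidefinite matrices and constrained by the Schwinger--Dyson equations. The number of moments grows factorially with their degree. It therefore matters which of them can be eliminated in advance, whatever the interaction.

The observables of a tensor $T\in(\mathbb C^N)^{\otimes D}$ are indexed by bipartite graphs with $D$ edge colours, or equivalently by $D$-tuples of permutations. The quadratic invariant $T\cdot\bar T$ is the two-vertex graph $\Theta$. \emph{Melons} arise from $\Theta$ by repeatedly inserting into an edge two vertices joined by the other $D-1$ colours. For $D=3$, two non-melonic examples are
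\begin{equation}\label{examples}
K_{3,3}=\big(\id,(123),(132)\big),\qquad \Cube=\big(\id,(12)(34),(13)(24)\big).
\end{equation}

Theorem A of P\'erez S\'anchez \cite{PSa}, which extends \cite{PSb} to non-melonic interactions, says that melons of equal size have the same large-$N$ moment and the same Schwinger--Dyson equation. Smith \cite[Thm.~1.5]{Smi} identified this moment as a power of the two-point function and proved that products of melons factorize, assuming that the Taylor coefficients of the two-point function are bounded in $N$. For $D=3$, Bonzom \cite[Thm.~4]{Bon} had shown that a planar bubble is attached to a face-maximizing Feynman graph by two-edge cuts only, which makes planar moments redundant as well. These results are perturbative, and each concerns one family of observables.

We treat all observables. A \emph{flip} exchanges the black ends of two edges of the same colour. Call a connected graph \emph{rigid} if, for every $\nu$, at least $\frac D2(\nu-1)$ flips are needed to break it into $\nu$ components.

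\begin{quote}
\begin{theoremB}[Informally stated]
Let $D\ge3$. Consider either a perturbative model with real action and coefficientwise bounded two-point function, or the actual integral with a convex interaction.
\begin{enumerate}
\item[(i)] The moment of any graph $B$, divided by an explicit power $N^{q(B)}$, is up to $O(N^{-1/2})$ a model-independent integer polynomial in the scaled moments of rigid graphs.
\item[(ii)] No further polynomial relation holds in all these perturbative models, and no exponent $q(B)$ can be lowered.
\item[(iii)] Every Schwinger--Dyson equation is, term by term and with the same error, a combination of those of rigid graphs. In the convex case we assume here that each interaction $B_j$ is scaled by at most $N^{D-q(B_j)}$.
\item[(iv)] To any prescribed order in $1/N$ relative to their Gaussian values, the moments of all graphs of bounded Gur\u au degree are determined by finitely many moments.
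\end{enumerate}
\end{theoremB}
\end{quote}

The precise statements are Theorems \ref{thm:reduction}, \ref{thm:free}, \ref{thm:SDE} and \ref{thm:finite}, in this order. The only rigid melon is $\Theta$, and for melons (i) and (iii) give back Theorem A and Smith's formula in our models. For $D=3$ there are $37$ connected invariants with at most eight vertices \cite{BR}. Only two of them, $\Theta$ and $K_{3,3}$, are rigid.

Reality of the action is not required in \cite{PSa,Smi,Bon}. We use it, as does any argument by positivity. Positivity also concerns actual integrals, and for these Theorem A needs a hypothesis: Proposition \ref{prop:counter} gives a stable melonic model in which two quartic melons have different limits at every positive coupling.

Several tools are borrowed. The expansion of moments into cumulants indexed by graphs is Gur\u au's \cite{Gur14}, and underlies the tensorial free cumulants of \cite{CGL,BdL}. Those works assume a scaling of the cumulants or moments. Here we derive the sharp bound for our class of models and solve the resulting optimization. Flips, edge cuts and contractions are used as in \cite{Bon,Lio,PSa}. For $D=3$ the threshold $3/2$ also occurs in the adequate subgraphs of Xu and Sankoff \cite{XS} for the genome median problem.

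\section{Tensor models and their cumulants}

\subsection{Invariants as coloured graphs}
Throughout, $D\ge3$. A \emph{graph} $B$ has $p=p(B)$ white vertices, $p$ black vertices and $D$ perfect matchings $\beta_1,\dots,\beta_D$ between them, one per colour. It need not be connected, and $\nu(B)$ is its number of components. Exchanging black and white gives $\bar B$.

Let $\Delta_B$ be the tensor with one multi-index per vertex and one Kronecker delta per edge. Contracting it with $T$ at the white vertices and $\bar T$ at the black ones gives the invariant $B(T)$, also written $B$.

If $H$ is a second graph on the same vertices, the colour-$c$ edges of $B$ and $H$ form alternating cycles. A common edge counts as a cycle. Let $f(B,H)$ be the number of these cycles over all colours. Then
\begin{equation}\label{gram}
\langle\Delta_B,\Delta_H\rangle=N^{f(B,H)},\qquad d(B,H):=Dp-f(B,H).
\end{equation}
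The number $d$ is a sum of $D$ transposition distances. It is thus the least number of flips that turn $B$ into $H$.

For a vertex set $Z$, let $\partial Z$ be the set of edges of $B$ leaving it. Call $Z$ \emph{balanced} if it has as many white as black vertices, and then put $p(Z)=|Z|/2$. In each colour, the number of edges that leave $Z$ from white vertices, minus the number that leave from black ones, is the excess of white vertices in $Z$. Hence:
\begin{equation}\label{parity}
\begin{gathered}
\text{if $Z$ is not balanced, then $|\partial Z|\ge D$;}\\
\text{if $Z$ is balanced, then $|\partial Z|$ is even and $|\partial Z|/2$ flips detach $Z$.}
\end{gathered}
\end{equation}

For a black vertex $x$ and a white vertex $y$, the \emph{contraction} $B/xy$ deletes both, together with the $e(x,y)$ edges joining them, and welds the remaining half-edges colour by colour. If $x$ lies in $B$ and $y$ in $B'$, the graph $(B\sqcup B')/xy$ is the \emph{union} $B\cup_{x,y}B'$.

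Finally, let $b(B)$ be the number of bicoloured cycles, and put
\begin{equation}\label{degree}
\omega(B)=\tbinom{D-1}{2}p(B)+(D-1)\nu(B)-b(B).
\end{equation}
This is $2/(D-2)!$ times the Gur\u au degree. It vanishes on melons, and for $D=3$ it is twice the genus.

\subsection{Formal and convex measures}
Let $\mu_0$ be the complex Gaussian measure with independent centred entries of variance $N^{1-D}$, and let $\E_0$ be its expectation. A model is given by connected graphs $B_j$ and real exponents $s_j$, finitely many of each:
\begin{equation}\label{model}
S=\sum_j g_jN^{s_j}B_j(T),\qquad \mathcal Z=\E_0[e^{-S}],\qquad \E[F]=\mathcal Z^{-1}\E_0[Fe^{-S}].
\end{equation}

\begin{definition}
In a \emph{formal} model the $g_j$ are independent indeterminates, and all limits and $O$-estimates refer to each Taylor coefficient separately. Such a model is \emph{admissible} if the list of pairs $(B_j,s_j)$ is closed under $(B,s)\mapsto(\bar B,s)$ and $N^{-1}\E[T\cdot\bar T]=O(1)$.

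In a \emph{convex} model the $g_j$ are numbers, $S$ is a real convex function of $T$ for every $N$, and \eqref{model} is an actual integral. The sizes of the $g_j$ and $s_j$ are unrestricted.
\end{definition}

Closure under conjugation makes $S$ real when conjugate graphs receive conjugate couplings. The boundedness condition is Smith's. Implied constants may depend on the graphs, the model and the Taylor order, but not on $N$.

Rescaling $T$ in the integral gives the standard identity
\begin{equation}\label{ward}
N^{D-1}\E[T\cdot\bar T]+\sum_jp(B_j)g_jN^{s_j}\E[B_j]=N^D.
\end{equation}
Since $N^{s_j}\E[B_j]=-\partial_{g_j}\log\mathcal Z$, boundedness of the formal two-point function is equivalent to $\log\mathcal Z=O(N^D)$. The Feynman graphs contributing to one Taylor coefficient have the same sign, and their amplitudes, including the factors $N^{s_j}$, are powers of $N$. So, as in \cite[Cor.~5.8]{Smi}, the boundedness condition says that
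\begin{equation}\label{vacuum}
\text{every connected vacuum Feynman graph has amplitude at most $N^D$.}
\end{equation}

\subsection{The size of the cumulants}
Put $X=N^{(D-1)/2}T$, so that the propagator of $X$ is the identity. Let $\kappa_p$ be the tensor of joint cumulants of $p$ entries of $X$ and $p$ entries of $\bar X$. Cumulants with unequal numbers vanish by phase invariance. The norm $\|\cdot\|$ is the Euclidean norm on all components.

For a white vertex $y$ of $B_j$, write $N^{s_j}B_j(T)$ in terms of $X$ and delete the factor at $y$. The resulting tensor $Y^{j,y}$ transforms like $\bar X$.

\begin{lemma}\label{lem:extensive}
In an admissible or convex model, $\|\kappa_p\|=O(N^{D/2})$ for every $p$. The same holds if one argument $\bar X$ is replaced by $Y^{j,y}$, provided in the convex case that $\E\|Y^{j,y}\|^2=O(N^D)$. In the formal case the bound refers to the norm of each Taylor coefficient.
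\end{lemma}

\begin{proof}
\emph{Admissible models.} A Taylor coefficient is a finite linear combination, with $N$-independent coefficients, of tensors $t_\Gamma$ indexed by connected Feynman graphs $\Gamma$ with $2p$ external legs. The bare propagator has squared norm $N^D$. In every other $\Gamma$, each leg ends at a vertex of an interaction. For the argument $Y^{j,y}$, this is the vertex $y$ of a marked copy of $B_j$.

Take $\Gamma$ and its conjugate, and join each leg to its mirror image by a propagator. The result is a connected vacuum graph of the model, because the list of interactions is closed under conjugation. Its amplitude is $\|t_\Gamma\|^2$, and \eqref{vacuum} applies.

\emph{Convex models.} View $X$ as a real vector $\xi$ of dimension $2N^D$. Its density is proportional to $e^{-|\xi|^2-S}$ with $S$ convex. The Brascamp--Lieb inequality \cite{BrL} then gives $\operatorname{Var}F\le\frac12\E|\nabla F|^2$ for real polynomials $F$. We iterate this inequality in the usual way (compare \cite{GS,LL}). Define symmetric tensors $A_r(\xi)$ by
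\[
\frac{e^{\langle t,\xi\rangle}}{\E e^{\langle t,\xi\rangle}}=\sum_{r\ge0}\frac1{r!}\langle A_r(\xi),t^{\otimes r}\rangle .
\]
For $r\ge1$ and a real symmetric tensor $a$ with slices $a_i$, we have $\E A_r=0$ and $\partial_i\langle A_r,a\rangle=r\langle A_{r-1},a_i\rangle$. By induction, $\E\langle A_r,a\rangle^2\le(r!)^2\|a\|^2$.

The joint cumulant of $F$ with $r$ copies of $\xi$ equals $\E[FA_r]$. By Cauchy--Schwarz its squared norm is at most $(r!)^2\E F^2$. Sum this over the coordinates $F=\xi_i$, which are centred with variance at most $\frac12$, or over the real coordinates of $Y^{j,y}$. Passing to complex coordinates costs a factor that depends only on $p$.
\end{proof}

By the invariant theory of $\mathrm U(N)$, applied to each colour, we can write
\begin{equation}\label{kdef}
\kappa_p=N^{-\frac D2(p-1)}\sum_Hk(H)\Delta_H ,
\end{equation}
where $H$ runs over all graphs on the $2p$ arguments. By \eqref{gram}, the Gram matrix of the $\Delta_H$ is $N^{Dp}(I+O(1/N))$. For large $N$ the coefficients are therefore unique, and by symmetry $k(H)$ depends only on the isomorphism class of $H$. Moreover $\sum_H|k(H)|^2\le2N^{-D}\|\kappa_p\|^2$, for each Taylor coefficient in the formal case. Lemma \ref{lem:extensive} gives
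\begin{equation}\label{kbounded}
k(H)=O(1)\qquad\text{for every }H .
\end{equation}

\section{Rigid graphs}

\subsection{Optimal splittings}

\begin{definition}
A \emph{splitting} of $B$ is a pair $(\cP,H)$. Here $\cP$ is a partition of the vertices into balanced blocks, and $H=\bigsqcup_{Z\in\cP}H_Z$ consists of one graph on each block. Its \emph{weight} is
\[
w_B(\cP,H)=\tfrac D2|\cP|-d(B,H)\ \in\tfrac12\Z .
\]
A splitting is \emph{optimal} if its weight is the maximal one, denoted $w(B)$. We set
\begin{equation}\label{qdef}
q(B)=w(B)-\tfrac{D-2}{2}\,p(B).
\end{equation}
A \emph{pairing} is a splitting whose blocks all have two vertices. The maximal weight of a pairing is $w_0(B)$.
\end{definition}

Pairings are Wick contractions, and a pairing of weight $w$ has amplitude $N^{w-(D-2)p/2}$. The blocks of an optimal splitting are the components of $H$, so we denote it by $H$ alone. A connected graph $R$ is rigid exactly when $w(R)=D/2$, that is, when $R$ is an optimal splitting of itself.

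A flip removes at most two edges of $B$, and all edges between different blocks have to be removed. Thus every splitting satisfies
\begin{equation}\label{boundary}
w_B(\cP,H)\le\sum_{Z\in\cP}\Big(\frac D2-\frac{|\partial Z|}4\Big).
\end{equation}

\begin{lemma}\label{lem:rigid}
The components of an optimal splitting are rigid. In a rigid graph, at least $D$ edges leave every nonempty proper vertex set.
\end{lemma}

\begin{proof}
Suppose that a component of $H$ has a splitting of weight larger than $D/2$. Substituting it into $H$ increases $w_B$, by the triangle inequality for $d$. For the second claim, if $|\partial Z|<D$, then by \eqref{parity} fewer than $D/2$ flips disconnect the graph.
\end{proof}

We can therefore define a polynomial in variables $z_R$, one for each isomorphism class of rigid graphs:
\begin{equation}\label{Pdef}
P_B=\sum_{H\text{ optimal for }B}\ \prod_{R\text{ component of }H}z_R .
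\end{equation}
If $R$ is rigid, its only connected optimal splitting is $R$. So $P_R-z_R$ involves only smaller graphs. The substitution $\Psi:z_R\mapsto P_R$ is thus an automorphism of $\Z[z_R:p(R)\le n]$ for every $n$. We put
\begin{equation}\label{Qdef}
Q_B=\Psi^{-1}(P_B).
\end{equation}
In particular $Q_R=z_R$. If all optimal splittings of $B$ are pairings, and $a(B)$ is their number, then $Q_B=P_B=a(B)z_\Theta^{p(B)}$. Both $q(B)$ and $Q_B$ are found by a finite enumeration.

\begin{example}\label{ex:small}
Let $D=3$. By Lemma \ref{lem:rigid}, a rigid graph other than $\Theta$ has no double edge. This excludes $p=2$ and leaves only $K_{3,3}$ for $p=3$. Its best pairings are the three transpositions, of weight $3/2$. Hence $K_{3,3}$ is rigid, with $q=0$ and $P_{K_{3,3}}=z_{K_{3,3}}+3z_\Theta^3$.

For $p=4$, a graph without double edges consists of three rows of a Latin square. Up to isomorphism and permutation of colours, it is the cube or $(\id,(1234),(1432))$. In both, the pairing $(12)(34)$ has $d=4$ and weight $2$, so neither is rigid. A splitting $K_{3,3}\sqcup\Theta$ has weight at most $1$ by \eqref{boundary}, so only pairings are optimal.

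For the cube, an even permutation has $d=4$ if it is one of the three in \eqref{examples}, and $d=6$ otherwise. An odd permutation cannot be at distance one from all three, so it has $d\ge5$. Thus
\[
q(\Cube)=0,\qquad Q_{\Cube}=3z_\Theta^4 .
\]
\end{example}

\begin{example}\label{ex:necklace}
For even $D$, a \emph{necklace} is a cycle of length $2p$ whose links carry alternately the first and the last $D/2$ colours. The colours form $D/2$ couples, each spanning a Hamiltonian cycle. Producing $\nu$ components takes at least $\nu-1$ flips in each couple, so necklaces are rigid. By \eqref{degree} they have $4\omega=(D-2)^2(p-1)$.
\end{example}

\subsection{Cuts and unions}
Let $G$ be either $B\sqcup B'$, or the result of flipping an edge of $B$ with an edge of $B'$. Let $t\in\{0,2\}$ be the number of edges between the two parts. Such a flip merges two components and $D-1$ pairs of bicoloured cycles. For any graphs $H,H'$ on the two parts, it also merges two alternating cycles. Therefore
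\begin{equation}\label{twocut}
\omega(G)=\omega(B)+\omega(B'),\qquad d(G,H\sqcup H')=d(B,H)+d(B',H')+t/2 .
\end{equation}

\begin{proposition}\label{prop:cuts}
Let $B$ and $B'$ be any graphs.
\begin{enumerate}
\item[(a)] The optimal splittings of $G$ are exactly the graphs $H\sqcup H'$ with $H$ optimal for $B$ and $H'$ optimal for $B'$. Hence $q(G)=q(B)+q(B')-t/2$ and $Q_G=Q_BQ_{B'}$.
\item[(b)] For every union, $q(B\cup_{x,y}B')=q(B)+q(B')-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat both cases together, writing $G=B\cup_{x,y}B'$ and $t=D$ in case (b). The vertices of $G$ lie on two sides, according to whether they come from $B$ or $B'$, and $t$ edges of $G$ cross between the sides.

Take an optimal splitting of $G$. Let $H_0$ and $H_0'$ collect its components that lie entirely on the first and on the second side; these may be empty. The other components are \emph{mixed}. Suppose there are $j$ of them, with $2u$ vertices and $\chi$ crossing edges in total. Lemma \ref{lem:rigid} gives $\chi\ge Dj$. Let $\ell$ count the alternating cycles whose vertices all lie in $H_0$, and set
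\[
\gamma=\ell+\tfrac D2\nu(H_0)-Dp(H_0).
\]
Define $\ell'$ and $\gamma'$ in the same way from $H_0'$.

Every other alternating cycle either crosses at least twice, or contains one of the $Du-\chi$ non-crossing edges of the mixed components. The total number of cycles is thus at most $\ell+\ell'+(Du-\chi)+(\chi+t)/2$. It follows that
\begin{equation}\label{upper}
w(G)\le\gamma+\gamma'+\tfrac12(t-\chi+Dj)\le\gamma+\gamma'+\tfrac t2 .
\end{equation}

Suppose now that $H_0$ misses some vertices of $B$, and make these into one block. The colour-$c$ edges of $B$ and $H_0$ form cycles and paths. Each path joins a white and a black vertex of the new block, and we close it by a colour-$c$ edge. This splitting of $B$ has at least $\ell+D(p(B)-p(H_0))$ alternating cycles. Hence
\begin{equation}\label{lower}
w(B)\ge\gamma+\tfrac D2 ,
\end{equation}
and likewise for $B'$ if $H_0'$ misses some of its vertices.

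(a) If $j\ge1$, then \eqref{lower} holds on both sides, and \eqref{twocut} gives
\[
w(G)\ge w(B)+w(B')-\tfrac t2\ge\gamma+\gamma'+D-\tfrac t2 .
\]
This contradicts \eqref{upper}, since $t<D$. So $j=0$, and the claim follows from \eqref{twocut}.

(b) Here $H_0$ misses $x$ and $H_0'$ misses $y$. By \eqref{upper} and \eqref{lower}, $w(G)\le w(B)+w(B')-D/2$. Conversely, let $H,H'$ be optimal for $B,B'$. The graph $H\cup_{x,y}H'$ has at least $\nu(H)+\nu(H')-1$ components. In each colour the alternating cycles through $x$ and $y$ merge, while $p$ drops by one. Its distance from $G$ is therefore $d(B,H)+d(B',H')$. This proves $w(G)=w(B)+w(B')-D/2$, which is the claim.
\end{proof}

Inserting a dipole is a flip with a new copy of $\Theta$. By (a), it leaves $q$ unchanged and multiplies $Q$ by $z_\Theta$, in any graph. In particular, a melon $C$ has a single optimal splitting, which is a pairing, and
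\begin{equation}\label{melon}
q(C)=1,\qquad Q_C=z_\Theta^{p(C)} .
\end{equation}
By (b), unions of rigid graphs are rigid. So there are infinitely many rigid graphs already for $D=3$.

\subsection{Blocks and the Gur\u au degree}
We show next that large blocks lower the weight when $\omega(B)$ is small. We need the following standard monotonicity.

\begin{lemma}\label{lem:contract}
If $1\le e(x,y)<D$, then $\omega(B/xy)\le\omega(B)$.
\end{lemma}

\begin{proof}
Put $e=e(x,y)$ and $h=D-e$. The component of $x$ and $y$ breaks into $r$ components. They contain $h_1,\dots,h_r\ge1$ welded edges, where $\sum_i h_i=h$.

Consider the bicoloured cycles in two given colours. If both colours join $x$ to $y$, one cycle disappears. If exactly one does, the count is unchanged. If neither does, the count drops by at most one, and it rises by one when the two welded edges lie in different components. Since $\sum_ih_i(h-h_i)\ge h(r-1)$,
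\[
b(B/xy)-b(B)\ge-\tbinom e2-\tbinom h2+h(r-1).
\]
Using $\binom{D-1}2-\binom e2-\binom h2=(e-1)(h-1)$ in \eqref{degree}, we get
\[
\omega(B/xy)-\omega(B)\le-(e-1)(h-r)\le0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:blocks}
Put $\eps=(D-2)^2/(2D)$. For every splitting $(\cP,H)$ of $B$, optimal or not, and every block $Z_0$,
\begin{equation}\label{key}
w_B(\cP,H)+\eps\,\big(p(Z_0)-1\big)\le w_0(B)+\tfrac2D\,\omega(B).
\end{equation}
\end{proposition}

\begin{proof}
Write $p=p(B)$. The $D$ pairings given by $\beta_1,\dots,\beta_D$ have mean weight $p-\frac D2p+\frac2Db(B)$. By \eqref{degree} and $\nu(B)\ge1$,
\begin{equation}\label{average}
w_0(B)+\tfrac2D\omega(B)\ge\tfrac D2+\eps(p-1).
\end{equation}
We use induction on $p$. We may assume that $(\cP,H)$ has maximal weight among the splittings with $Z_0$ as a block. There are three cases.

\emph{Case 1: a block $Z\ne Z_0$ has $t=|\partial Z|\le2$.} Detach it by $t/2$ flips, obtaining $B_Z\sqcup B'$. The other blocks give a splitting $(\cP',H')$ of $B'$. By \eqref{twocut}, $\omega(B)=\omega(B_Z)+\omega(B')$ and
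\[
w_B(\cP,H)\le\tfrac D2+w_{B'}(\cP',H')-\tfrac t2,\qquad w_0(B)\ge w_0(B_Z)+w_0(B')-\tfrac t2 .
\]
Apply \eqref{average} to $B_Z$ and the induction hypothesis to $B'$.

\emph{Case 2: a block $\{x,y\}\ne Z_0$ has $1\le e(x,y)<D$.} Adding this block to any splitting of $B/xy$ gives a splitting of $B$ with $e(x,y)$ more alternating cycles. The weight changes by the constant $e(x,y)-D/2$. This applies both to the given splitting and to pairings. So \eqref{key} follows from the induction hypothesis for $B/xy$ and Lemma \ref{lem:contract}.

\emph{Case 3: neither occurs.} This includes $p=1$. Let $Z\ne Z_0$ be a block. If $p(Z)=1$, then $|\partial Z|=2D$. Otherwise $|\partial Z|\ge4$, and we claim that $p(Z)\ge D/(D-2)$. This is clear for $D\ge4$. If $D=3$ and $p(Z)=2$, two matchings of $H_Z$ coincide. At most one flip then separates $Z$ into two blocks, which increases the weight and contradicts maximality.

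In all cases $\frac D2-\frac14|\partial Z|\le\eps\,p(Z)$. By \eqref{boundary},
\[
w_B(\cP,H)\le\tfrac D2+\eps\big(p-p(Z_0)\big),
\]
and \eqref{average} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:size}
Every component $R$ of an optimal splitting of $B$, and every $R$ occurring in $Q_B$, satisfies $p(R)\le1+4\omega(B)/(D-2)^2$.
\end{corollary}

\begin{proof}
Use $w(B)\ge w_0(B)$ in \eqref{key}, and the fact that $\Psi^{-1}$ preserves $\Z[z_R:p(R)\le n]$.
\end{proof}

For even $D$, the necklaces of Example \ref{ex:necklace} attain this bound.

\section{Redundant and independent correlators}

Define the scaled moments
\[
m_N(B)=N^{-q(B)}\E[B].
\]
For a polynomial $Q$ in the variables $z_R$, we write $Q(m_N)$ and $Q(k)$ for its values at $z_R=m_N(R)$ and $z_R=k(R)$.

\begin{theorem}\label{thm:reduction}
In every admissible or convex model, and for every graph $B$, the moment $m_N(B)$ is bounded and
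\[
m_N(B)=Q_B(m_N)+O(N^{-1/2}).
\]
In particular, $m_N(B\sqcup B')=m_N(B)\,m_N(B')+O(N^{-1/2})$ for all $B$ and $B'$.
\end{theorem}

\begin{proof}
Apply the moment--cumulant formula to the $2p$ factors of $B(T)=N^{-(D-1)p}B(X)$, and insert \eqref{kdef} for each block. By \eqref{gram}, this gives the exact identity
\begin{equation}\label{expansion}
\E[B]=N^{-\frac{D-2}2p}\sum_{(\cP,H)}N^{w_B(\cP,H)}\prod_{Z\in\cP}k(H_Z).
\end{equation}
The sum is finite, the $k(H_Z)$ are bounded by \eqref{kbounded}, and weights lie in $\frac12\Z$. Hence $m_N(B)=P_B(k)+O(N^{-1/2})$. The same holds for each rigid graph, so
\[
Q_B(m_N)=(\Psi Q_B)(k)+O(N^{-1/2})=P_B(k)+O(N^{-1/2}).
\]
The last assertion follows from Proposition \ref{prop:cuts}(a).
\end{proof}

In an admissible model, each Taylor coefficient of $m_N(B)$ or $k(H)$ is a bounded finite combination of powers of $N$. So the limits $m(B)$ and $k_\infty(H)$ exist.

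The exponent $q(B)$ is the same for all models, and in a particular model $m(B)$ may vanish. This is why the factorization above is compatible with failures of factorization such as \cite{GJS}, where products are compared with Gaussian expectations that can be much smaller. Theorem \ref{thm:finite} will reach these smaller scales.

To prove that nothing else is redundant, we need enough admissible models.

\begin{proposition}\label{prop:admissible}
A formal model with $s_j\le D-q(B_j)$ for all $j$ becomes admissible once the conjugate interactions are added.
\end{proposition}

\begin{proof}
Since $q(\bar B)=q(B)$, the conjugates satisfy the same inequality. Consider a connected vacuum graph with interactions $B_{j_1},\dots,B_{j_r}$, and contract a spanning tree of $r-1$ propagators. Each contraction forms a union and contributes $N^{1-D}$. By Proposition \ref{prop:cuts}(b), the resulting graph $G$ has $q(G)=\sum_iq(B_{j_i})-(r-1)$.

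The remaining propagators are a pairing of $G$, of amplitude at most $N^{q(G)}$. The total exponent is thus at most
\[
\sum_{i=1}^r\big(s_{j_i}+q(B_{j_i})\big)-D(r-1)\le D ,
\]
which is \eqref{vacuum}.
\end{proof}

Setting the added couplings to zero shows that Theorems \ref{thm:reduction}, \ref{thm:finite} and \ref{thm:SDE} apply to these models even when the action is not real. They include all models with the canonical scaling $s_j=D-1$. Indeed, a flip creates at most one new component, so $q(B)\le1$ for connected $B$.

\begin{theorem}\label{thm:free}
Fix $n\ge1$, and consider the admissible model
\[
S=\sum_{R\text{ rigid},\ p(R)\le n}g_RN^{D-q(R)}R(T).
\]
Its moments $m(R)$, for $R$ rigid with $p(R)\le n$, are algebraically independent over $\mathbb C$. Moreover $m(B)\ne0$ for every graph with $p(B)\le n$.

Consequently, for graphs $A_1,\dots,A_r$ and a complex polynomial $\Phi$, the relation $\Phi(m(A_1),\dots,m(A_r))=0$ holds in all admissible models if and only if $\Phi(Q_{A_1},\dots,Q_{A_r})$ is the zero polynomial.
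\end{theorem}

\begin{proof}
Conjugation preserves rigidity, so the model is admissible by Proposition \ref{prop:admissible}. In terms of $X$, the interaction $R'$ reads $N^{-\frac D2(p(R')-1)}R'(X)$.

In the coefficient of $g_{R'}$ in $\kappa_p$, each of the $2p$ arguments is contracted with a vertex of one copy of $R'$. If $p(R')<p$, this is impossible. If $p(R')=p$, all vertices are used, and we obtain each $\Delta_H$ with $H\cong\bar R'$ exactly $|\mathrm{Aut}\,R'|$ times. Comparing with \eqref{kdef},
\[
\frac{\partial k_\infty(\bar R)}{\partial g_{R'}}\Big|_{g=0}=-|\mathrm{Aut}\,R|\,\delta_{R,R'}\qquad\text{whenever }p(R')\le p(R).
\]
The Jacobian is thus triangular and invertible. By the formal inverse function theorem, the series $k_\infty(R)$ with $p(R)\le n$ are algebraically independent.

Since $m(R)=P_R(k_\infty)$ and $\Psi$ is an automorphism, the $m(R)$ are independent too. Also $m(B)=P_B(k_\infty)\neq0$, because $P_B\ne0$. For the last assertion, one direction is Theorem \ref{thm:reduction}. For the other, take $n\ge\max_ip(A_i)$.
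\end{proof}

We now pass from the leading order to all orders.

\begin{theorem}\label{thm:finite}
For every graph $B$ and every $n\ge1$ there is a polynomial $F_{B,n}$ with coefficients in $\mathbb Q(N)$ such that, in every admissible or convex model,
\[
\E[B]=F_{B,n}\big(\E[A]:p(A)\le n\big)+O\big(N^{-\theta}\,\E_0[B]\big),\qquad
\theta=\frac{(D-2)^2n-4\omega(B)}{2D}.
\]
Here $A$ runs over connected and disconnected graphs.
\end{theorem}

\begin{proof}
Put $K(H)=N^{-\frac D2(p(H)-1)}k(H)$. The moment--cumulant formula expresses $\E[A(X)]$ as $\sum_HN^{f(A,H)}K(H)$ plus a polynomial over $\Z[N]$ in the $K$ of smaller graphs. Invert the Gram matrix and use induction. Each $K(H)$ is then a model-independent polynomial over $\mathbb Q(N)$ in the $\E[A]$ with $p(A)\le p(H)$.

Let $F_{B,n}$ be the part of \eqref{expansion} in which all blocks have $p(Z)\le n$, rewritten in this way. Every omitted splitting has a block with $p(Z)\ge n+1$. By Proposition \ref{prop:blocks}, its weight is at most $w_0(B)-\theta$. Finally, $\E_0[B]\ge N^{w_0(B)-(D-2)p(B)/2}$.
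\end{proof}

The exponent $\theta$ does not depend on the size of $B$. Given $\omega_0$ and $r$, choose $n\ge(4\omega_0+2Dr)/(D-2)^2$. The finitely many moments with at most $2n$ vertices then determine each of the infinitely many moments with $\omega(B)\le\omega_0$, up to $O(N^{-r}\E_0[B])$.

\section{Reduced Schwinger--Dyson equations}

Let $x$ be a black vertex of a graph $C$. Delete the factor at $x$ and integrate by parts. This gives the Schwinger--Dyson equation of \cite[Sec.~5]{PSa}. After division by $N^{D-1+q(C)}$, it reads
\begin{equation}\label{SDE}
\tau_0(C,x)+\sum_j\ \sum_{y\text{ white in }B_j}g_j\,\tau_{j,y}(C,x)=\tau_*(C,x),
\end{equation}
where $\tau_0(C,x)=m_N(C)$ and
\begin{align*}
\tau_{j,y}(C,x)&=N^{s_j+1-D-q(C)}\,\E[C\cup_{x,y}B_j],\\
\tau_*(C,x)&=N^{1-D-q(C)}\sum_{v\text{ white in }C}N^{e(x,v)}\,\E[C/xv].
\end{align*}
The empty graph has value $1$.

\begin{theorem}\label{thm:SDE}
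For each $(C,x)$ there are finitely many polynomials $L_{R,v}\in\Z[z]$, indexed by rigid graphs with a marked black vertex, with the following property. Let the model be admissible, or convex with $s_j\le D-q(B_j)$ for all $j$. Then each term $\tau\in\{\tau_0,\tau_{j,y},\tau_*\}$ is bounded and satisfies
\[
\tau(C,x)=\sum_{(R,v)}L_{R,v}(m_N)\,\tau(R,v)+O(N^{-1/2}).
\]
If all optimal splittings of $C$ are pairings, in particular if $4\omega(C)<(D-2)^2$, this reads
\begin{equation}\label{SDEpair}
\tau(C,x)=a(C)\,m_N(\Theta)^{p(C)-1}\,\tau(\Theta)+O(N^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
Write $Z_x$ for the block containing $x$. We claim that each term has the form
\begin{equation}\label{marked}
\tau(C,x)=\sum_{(\cP,H)}N^{w_C(\cP,H)-w(C)}\,k^\tau(H_{Z_x},x)\prod_{Z\ne Z_x}k(H_Z),
\end{equation}
with bounded coefficients $k^\tau$ that do not depend on $C$.

For $\tau_0$, this is \eqref{expansion} with $k^\tau=k$. In $\tau_*$, the vertex $x$ is contracted with another vertex by the identity. Expanding the remaining factors gives \eqref{marked} with $k^\tau=1$ on $\Theta$ and $k^\tau=0$ otherwise.

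The term $\tau_{j,y}$ arises from $\tau_0$ on replacing the factor $\bar X$ at $x$ by $Y^{j,y}$. Define $k^\tau$ by \eqref{kdef}, using the cumulants with this replacement. These coefficients are bounded by Lemma \ref{lem:extensive}. In the convex case its hypothesis holds, because Theorem \ref{thm:reduction} and Proposition \ref{prop:cuts}(b) give
\[
\E\|Y^{j,y}\|^2=N^{2s_j+1-D}\,\E[\bar B_j\cup_{\bar y,y}B_j]=O(N^{2s_j+2q(B_j)-D})=O(N^D).
\]

Up to $O(N^{-1/2})$, only optimal splittings remain in \eqref{marked}. So $\tau(C,x)$ is a linear form in the $k^\tau(R,v)$ with $R$ rigid. Its coefficients are integer polynomials in the rigid $k(R)$, the same for every $\tau$ and every model. For rigid $(R,v)$, this form is $k^\tau(R,v)$ plus terms with smaller marked graphs. Invert this triangular system, and use $\Psi^{-1}$ to express the $k(R)$ through moments. This defines the $L_{R,v}$.

If only pairings are optimal, use $k(\Theta)=m_N(\Theta)$ and $k^\tau(\Theta)=\tau(\Theta)$ to get \eqref{SDEpair}. The condition on $\omega(C)$ suffices by Corollary \ref{cor:size}.
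\end{proof}

For melons $a(C)=1$, and \eqref{SDEpair} is the second half of Theorem A in these models.

\section{The bootstrap for actual integrals}

Choose graphs $A_\alpha$, each with a marked white vertex, and delete the marked factors. For a probability measure, the expected Gram matrix of the resulting tensors is positive semidefinite. With the normalization proposed in \cite[Sec.~6]{PSa}, and our exponents, Proposition \ref{prop:cuts}(b) shows that its entries are
\[
N^{1-q(A_\alpha)-q(A_\beta)}\,\E[\bar A_\alpha\cup A_\beta]=m_N(\bar A_\alpha\cup A_\beta).
\]
In convex models, Theorem \ref{thm:reduction} reduces all of them to rigid moments. We give one model in which the equations then close, and one non-convex model in which the reduction is false.

\subsection{The enhanced cube model}
The Feynman graphs of the cube interaction are gluings of octahedra, and the dominant ones were enumerated by Bonzom and Lionni \cite{BoL}. We can treat the integral itself.

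\begin{corollary}
Let $D=3$ and $S=gN^3\,\Cube(T)$, with any $g\ge0$. Let $u$ be the positive root of $u+12gu^4=1$. For the actual integral, every graph $B$ of genus zero satisfies
\[
m_N(B)=a(B)\,u^{p(B)}+O(N^{-1/2}).
\]
\end{corollary}

\begin{proof}
Convexity follows from the familiar Cauchy--Schwarz argument for Gowers norms (compare \cite{CL}). Place an arbitrary tensor $T_v$ at each vertex $v$ of the cube, conjugated at the black ones. Cutting the four edges of one colour exhibits the contraction as a Hermitian product of two halves. Its modulus is at most the geometric mean of the two nonnegative contractions obtained by reflecting one half onto the other.

Doing this for all three colours bounds the modulus by $\prod_v\Cube(T_v)^{1/8}$. Expanding $\Cube(T+T')$ now shows that $\Cube^{1/8}$ is a seminorm. So $S$ is convex.

By Example \ref{ex:small} and Theorem \ref{thm:reduction}, the identity \eqref{ward} becomes
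\[
m_N(\Theta)+12g\,m_N(\Theta)^4=1+O(N^{-1/2}).
\]
Since $m_N(\Theta)\ge0$, this gives $m_N(\Theta)=u+O(N^{-1/2})$. Corollary \ref{cor:size} gives $Q_B=a(B)z_\Theta^{p(B)}$ in genus zero.
\end{proof}

\subsection{Stability is not enough}
Let $D=3$, and define three Hermitian matrices, with repeated indices summed:
\[
(M_1)_{aa'}=T_{abc}\bar T_{a'bc},\qquad (M_2)_{bb'}=T_{abc}\bar T_{ab'c},\qquad W_{bb'}=\bar T_{a'b'c}(M_1)_{a'a}T_{abc}.
\]
Then $\Tr W=\Tr M_1^2$ and $\Tr M_2^2$ are quartic melons, and $\Tr W^2$ is a melon with eight vertices. Up to an additive constant,
\begin{equation}\label{bad}
S=gN^2\big[\Tr(W-2I)^2+\Tr(M_2-I)^2\big]
\end{equation}
is a melonic model with canonical scaling. It is nonnegative for $g>0$.

\begin{proposition}\label{prop:counter}
For every $g>0$, the actual integral with interaction \eqref{bad} satisfies
\[
N^{-1}\E[\Tr M_1^2]\to2,\qquad N^{-1}\E[\Tr M_2^2]\to1 .
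\]
\end{proposition}

\begin{proof}
Put $\lambda_a=N^{1/3}$ for $a\le N^{1/3}$ and $\lambda_a=1$ otherwise. Let $\mu_1$ be the Gaussian measure with independent centred entries $T_{abc}$ of variance $\lambda_aN^{-2}$, and let $\E_1$ be its expectation. Its relative entropy is
\[
\mathrm{Ent}(\mu_1|\mu_0)=N^2\sum_a(\lambda_a-1-\log\lambda_a)\le N^{8/3}.
\]
The averages $t_r=N^{-1}\sum_a\lambda_a^r$ satisfy $t_1\to1$, $t_2\to2$, $t_3=O(N^{1/3})$ and $t_4=O(N^{2/3})$.

Passing from $\mu_0$ to $\mu_1$ multiplies the amplitude of a Wick contraction by $t_r$ for each colour-$1$ face with $r$ propagators. For $p\le4$ the total factor is $O(N^{2/3})$. Non-optimal pairings of a melon lose a full power of $N$, so they remain negligible. The optimal pairings of $\Tr W$, $\Tr W^2$, $\Tr M_2$ and $\Tr M_2^2$ contribute $Nt_2$, $Nt_2^2$, $Nt_1$ and $Nt_1^2$. Therefore $\E_1[S]=o(N^3)$.

Two applications of Jensen's inequality give
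\[
0\le\E[S]\le-\log\mathcal Z\le\E_1[S]+\mathrm{Ent}(\mu_1|\mu_0)=o(N^3).
\]
So $N^{-1}\E\Tr(W-2I)^2$ and $N^{-1}\E\Tr(M_2-I)^2$ tend to zero. Both limits follow by Cauchy--Schwarz.
\end{proof}

This does not contradict the perturbative statements of \cite{PSa,Smi}. It shows that, for an actual integral, the existence of the limits does not by itself allow one to identify melonic moments.

\section{Conclusion}

For admissible formal models, the algebra of scaled large-$N$ moments, taken modulo the relations that hold in all of them, is the polynomial algebra on the rigid graphs. The redundancy of melons expresses the fact that their optimal splittings consist of copies of $\Theta$. The same splittings give the scaling exponents and reduce the Schwinger--Dyson equations. Nearly optimal splittings control the higher orders in $1/N$.

The reduction holds for convex integrals too, but we have proved independence of the rigid moments only for formal models. Convex models may satisfy further relations. The error exponents are not claimed to be optimal. It also remains to find which non-convex interactions obey the cumulant bound of Lemma \ref{lem:extensive}. Apart from invariance, this bound is the only property of the measure used in Theorems \ref{thm:reduction} and \ref{thm:finite}.

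\section*{Table of notation}
\begin{center}\small
\begin{tabular}{ll}
$p(B)$, $\nu(B)$ & half the number of vertices, number of components\\
$b(B)$, $\omega(B)$ & number of bicoloured cycles, reduced Gur\u au degree\\
$\Theta$, $R$ & the two-vertex graph, a rigid graph\\
$d(B,H)$ & flip distance\\
$w(B)$, $w_0(B)$ & maximal weight of a splitting, of a pairing\\
$q(B)$ & scaling exponent, Eq.~\eqref{qdef}\\
$k(H)$ & scaled cumulant coefficient, Eq.~\eqref{kdef}\\
$m_N(B)$, $m(B)$ & scaled moment and its limit\\
$P_B$, $Q_B$ & the moment in terms of rigid cumulants, of rigid moments
\end{tabular}
\end{center}

\end{document}
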